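# A Cube-Root Discount Threshold for Value-Gradient Policy Iteration with Uniform Least-Squares Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value-gradient policy iteration PI-lambda of Bensoussan, Han, Yam and Zhou converges when the discount $\rho$ is large. In computations, each step is followed by a least-squares fit of a scalar function to value and gradient labels. We show that this fit changes the discount that is needed, even with infinite data, exact minimization and an unrestricted approximator. Let the state space be the product of a ball and a circle, of dimension $d$, let the labels be uniformly distributed, and give the gradient loss a fixed positive weight. For every $\rho$ between an absolute constant and $c\,d^{1/3}$, we construct a smooth problem on which the exact iteration converges but the fitted one never leaves a non-optimal policy. A variant without control diverges geometrically. Both failures also occur when labels are sampled uniformly in time along characteristics of a fixed duration $T\ge1/\rho$. For uniform labels the exponent is sharp among runs with uniformly bounded and Lipschitz policies. On the product of a smooth convex body and a circle, with polynomial bounds on the domain and on the smoothness of the optimal closed loop, all such runs converge linearly once $\rho\ge C d^{1/3}(\log d)^{2/3}$.

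**Key words.** Optimal control, value-gradient, policy iteration, supervised learning, Helmholtz projection.

**AMS subject classifications.** 49L20, 65K05, 93-08

## 1. Introduction

The optimal feedback of a deterministic control problem depends on the value function only through its gradient. Classical policy iteration computes the value of a policy and then differentiates it. This may cost a derivative at each step and make the iteration ill-posed [13]. Bensoussan, Han, Yam and Zhou [3] proposed instead the iteration PI-lambda, which updates the gradient directly through $d$ decoupled transport equations. They proved linear convergence in a weighted $L^2$ norm for large discounts. Bensoussan, Nguyen, Tran and Tu [4] proved a counterpart for short finite horizons.

Both theorems concern the exact iteration, whose iterates are vector fields that need not be gradients. The algorithm intended for high dimension has one more step. It fits a scalar function to value and gradient labels, with weights $\mu$ and $1-\mu$, and continues from the gradient of that function. In [3] the loss is written as a time integral along characteristics, and it is recommended that the labels be spread evenly in space.

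It is well known that a restricted approximator can destabilize dynamic programming. Baird [1] and Tsitsiklis and Van Roy [14] gave examples for temporal-difference learning. The closest earlier examples, for value-gradient methods, are those of Werbos [15] and of Fairbank and Alonso [6]. All of these use finitely many parameters. A gradient loss has a further feature: even an unrestricted approximator cannot reproduce a label that is not a gradient. The fit is then a Helmholtz-type projection.

In this paper we determine how far the convergence theorem of [3] extends to the fitted algorithm, for $0\le\mu<1$.

1. With uniform labels and $\rho_0\le\rho\le c((1-\mu)d)^{1/3}$, the fitted iteration can stall at a non-optimal policy. Without control, it can diverge. The data obey dimension-free derivative bounds, and the exact iteration converges on the same problems (Theorem 3.3).
2. Both failures persist for the time-integrated loss on characteristics of any fixed duration $T\ge1/\rho$ (Theorem 4.2).
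3. With uniform labels, runs that stay uniformly bounded and Lipschitz converge once $\rho\ge Cd^{1/3}(\log d)^{2/3}$, provided the domain and the optimal closed loop obey polynomial bounds (Theorem 5.6). Among such runs the exponent $1/3$ is therefore sharp (Corollary 5.7).

The exponent comes from three effects. A Lipschitz flow can contract volume at rate $d$, so transport is controlled in $L^p$ for $p$ of order $d/\rho$. In a suitable Besov norm built on $L^p$, the fit amplifies errors by at most $\sqrt p$, up to a logarithm. Each step gains a factor $1/\rho$. These balance at $\rho^3\approx d$.

Our state space has one angular coordinate, as in the cart-pole test of [3]. The costs in the examples are periodic in that angle, so the joint convexity assumed in [3] does not hold. For the smooth examples of Theorem 3.3 we therefore prove convergence of the exact iteration directly. In item 3, the Lipschitz bound on the run is a hypothesis.

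Section 2 states the problem and the two iterations. Sections 3 and 4 contain the examples, Section 5 proves the convergence theorem, and Section 6 concludes.

## 2. Problem Formulation and Review of PI-lambda

### 2.1. Discounted control problem

Let $n=d-1\ge1$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\Omega=\mathcal D\times\mathbb T$, where $\mathcal D\subset\mathbb R^n$ is a compact convex body, and write $x=(y,z)$. Given $f,V\in C^{1,1}$ and a matrix $B$, the problem is to minimize

$$\int_0^\infty e^{-\rho t}\Big(V(x(t))+\tfrac12|u(t)|^2\Big)dt,\qquad \dot x=f(x)+Bu .$$

Its Hamilton–Jacobi equation is

$$\rho\Phi=f\cdot\nabla\Phi-\tfrac12|B^\top\nabla\Phi|^2+V.\tag{2.1}$$

The optimal policy is $\hat a=-B^\top\nabla\Phi$, and the optimal closed loop is $G=f+B\hat a$.

**Notations.** Matrices and higher derivatives carry their Euclidean operator norms. The norm $\|\cdot\|_p$ refers to normalized Lebesgue measure on $\Omega$. If a Lipschitz field $g$ has a flow $X_t$ that maps $\Omega$ into itself, we set

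$$\mathcal R_gh=\int_0^\infty e^{-\rho t}\,h\circ X_t\,dt .$$

This inverts $\rho-g\cdot\nabla$, and it acts componentwise on vector fields.

### 2.2. The exact and the fitted iteration

Given $\lambda^{(k)}$, put $a^{(k)}=-B^\top\lambda^{(k)}$ and $G_k=f+Ba^{(k)}$. The two labels of [3] are

$$J_k=\mathcal R_{G_k}\big(V+\tfrac12|a^{(k)}|^2\big),\qquad \tilde\lambda^{(k+1)}=\mathcal R_{G_k}\big(Df^\top\lambda^{(k)}+\nabla V\big).\tag{2.2}$$

Here $J_k$ is the cost of the policy $a^{(k)}$. *Exact PI-lambda* sets $\lambda^{(k+1)}=\tilde\lambda^{(k+1)}$.

**Algorithm 1 (fitted PI-lambda).**

1. Compute the labels (2.2) with $\lambda^{(k)}=\nabla\Phi^{(k)}$.
2. Let $\Phi^{(k+1)}$ minimize, over all $h\in H^1(\Omega)$,
$$\int_\Omega\Big(\mu|h-J_k|^2+(1-\mu)|\nabla h-\tilde\lambda^{(k+1)}|^2\Big)dm_k .$$

We consider two sampling measures.

- **(U)** The measure $m_k$ is uniform on $\Omega$.
- **(T)** The measure is $m_k=\int_0^T(X_t)_\#(dx)\,dt$, where $X_t$ is the flow of $G_k$. This is the loss of [3] for infinitely many uniformly started characteristics of duration $T$.

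A *run* is a sequence $\Phi^{(k)}\in C^{1,1}(\Omega)$ that obeys Algorithm 1 and whose flows keep $\Omega$ invariant. Throughout, $0\le\mu<1$ and $\nu=\mu/(1-\mu)$. The minimizer is unique, up to an irrelevant constant if $\mu=0$. It is characterized by

$$\int\Big(\nu\,(J_k-\Phi^{(k+1)})\,h+(\tilde\lambda^{(k+1)}-\nabla\Phi^{(k+1)})\cdot\nabla h\Big)dm_k=0\qquad(h\in H^1).\tag{2.3}$$

### 2.3. Error identity and convergence of the exact iteration

**Lemma 2.1.** *Let $\Phi\in C^2(\Omega)$ solve (2.1), and put $e^{(k)}=\lambda^{(k)}-\nabla\Phi$. Then*

$$J_k-\Phi=\tfrac12\mathcal R_{G_k}|B^\top e^{(k)}|^2,\qquad \tilde\lambda^{(k+1)}-\nabla\Phi=\mathcal R_{G_k}\big(DG^\top e^{(k)}\big).$$

*Proof.* We have $G_k=G-BB^\top e^{(k)}$. Equation (2.1) and its gradient therefore give

$$\begin{aligned}(\rho-G_k\cdot\nabla)\Phi&=V+\tfrac12|a^{(k)}|^2-\tfrac12|B^\top e^{(k)}|^2,\\ (\rho-G_k\cdot\nabla)\nabla\Phi&=Df^\top\lambda^{(k)}+\nabla V-DG^\top e^{(k)}.\end{aligned}$$

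Apply $\mathcal R_{G_k}$. ∎

**Assumption 2.2.** The body $\mathcal D$ is a ball centered at $0$, the drift has the form $f=(-y,b(y))$, and $B$ is either $0$ or the unit vector $\mathbf e_z$. The functions $f,V$ are smooth, and their derivatives of orders $1,2,3$ are bounded by $K_0$.

The next lemma adapts the convergence argument of [3] to the supremum norm, with constants independent of the dimension.

**Lemma 2.3.** *Under Assumption 2.2 there is $C=C(K_0)$ such that the following hold for $\rho\ge2C$. The value function $\Phi$ belongs to $C^{2,1}$ and solves (2.1). Each of $|\nabla\Phi|$, $\|\nabla^2\Phi\|$ and $\operatorname{Lip}(\nabla^2\Phi)$ is at most $C/\rho$. Exact PI-lambda started at $0$ satisfies*

$$\|\lambda^{(k)}-\nabla\Phi\|_\infty\le(C/\rho)^{k+1}.$$

*Proof.* Every control keeps $\Omega$ invariant, because $\dot y=-y$. Write $\mathcal M$ for the exact update and $G_\lambda=f-BB^\top\lambda$.

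Suppose that $\lambda\in C^2$ has derivatives of orders $0,1,2$ bounded by $1$. By Grönwall's inequality, the flow of $G_\lambda$ satisfies $\|DX_t\|+\|D^2X_t\|\le Ce^{Ct}$. Differentiating (2.2) then bounds the same three derivatives of $\mathcal M\lambda$ by $C/\rho\le1$. For two such fields,

$$\mathcal M\lambda-\mathcal M\lambda'=\mathcal R_{G_\lambda}\Big[\big(Df^\top-D(\mathcal M\lambda')BB^\top\big)(\lambda-\lambda')\Big].$$

So $\mathcal M$ contracts the supremum norm by the factor $C/\rho$. The iterates converge at the stated rate to a fixed point $\lambda\in C^{1,1}$ with the stated bounds.

Along the flow of $G_\lambda$, the fixed point equation gives

$$\frac{d}{dt}\Big[e^{-\rho t}DX_t^\top\lambda(X_t)\Big]=-e^{-\rho t}DX_t^\top\,\nabla\big(V+\tfrac12|B^\top\lambda|^2\big)(X_t).$$

Integration shows that $\lambda=\nabla J$, where $J$ is the cost of the feedback $-B^\top\lambda$. Hence $J$ solves (2.1). Since $\Omega$ is compact and invariant, the usual verification argument gives $J=\Phi$. ∎

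## 3. Lower Bound for Uniformly Distributed Labels

In high dimension almost all of the ball lies near its boundary. We choose a shear $b$ for which the discounted integral of the cost nearly cancels along characteristics that start on the boundary. We then choose the cost so that the labels in the interior are orthogonal to every function the fit can produce.

In Sections 3 and 4, the constants $C$ and $c$ are absolute.

### 3.1. Choice of the shear

For $\operatorname{Re}\zeta>0$, put $\beta=(\operatorname{Re}\zeta)^{-2}$ and $\alpha=-\operatorname{Im}\zeta/\operatorname{Re}\zeta$, and define

$$I(\zeta)=\int_0^\infty e^{-\tau+i\alpha\tau+i\beta\tau^2}d\tau .$$

**Lemma 3.1.** *There are a closed disc $\Gamma\subset\{\operatorname{Re}\zeta>0\}$ and a number $\iota>0$ such that every continuous $E:\Gamma\to\mathbb C$ with $|E-I|<\iota$ has a zero.*

*Proof.* A change of variable gives

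$$I(\zeta)=\operatorname{Re}\zeta\int_0^\infty e^{-\zeta\tau+i\tau^2}d\tau=\operatorname{Re}\zeta\cdot\frac{\sqrt\pi}{2}\,e^{i\pi/4+i\zeta^2/4}\operatorname{erfc}\big(e^{i\pi/4}\zeta/2\big).$$

The function $\operatorname{erfc}$ has a zero at $-1.3548\ldots+1.9914\ldots i$ [7]. It corresponds to $\zeta_0\approx0.90+4.73i$, which lies in the right half-plane.

Let $\Gamma$ be a small disc about $\zeta_0$, and put $\iota=\min_{\partial\Gamma}|I|>0$. The function $I$ is a positive function times a holomorphic one, so it has nonzero winding number on $\partial\Gamma$. The function $E$ has the same winding number, and hence vanishes in $\Gamma$. ∎

Fix a small absolute constant $\epsilon\le1/12$, and then a large absolute constant $\rho_0$. The constants $C$ below depend on neither. Assume

$$\rho\ge\rho_0,\qquad \rho^3\le\epsilon(1-\mu)d,\tag{3.1}$$

and put

$$\gamma=\epsilon\rho,\qquad R^2=2(1-\mu)n\gamma,\qquad s=|y|^2/R^2 .$$

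Then $\rho^2\le R\le d$ and $n\ge\rho^3$.

Let $\chi$ be a smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\zeta\in\Gamma$, set

$$b(s)=s\chi(s)\big(\alpha\rho+\beta\rho^2(1-s)\big),\qquad f=(-y,b(s)).\tag{3.2}$$

We have $|b^{(j)}|\le C_j\rho^2$ and $R\ge\rho^2$. Hence the derivatives of $f$ of orders $1,2,3$ are bounded by an absolute constant.

### 3.2. The radial equations

Write $\theta=2s\frac{d}{ds}$ and $\mathcal L=\rho+\theta-ib$. Then $(\rho-f\cdot\nabla)(e^{iz}h(s))=e^{iz}\mathcal Lh$.

**Lemma 3.2.** *Let $\eta\in\{0,\epsilon^2\}$ and $\zeta\in\Gamma$. There are complex functions $Q,\varphi,U\in C^\infty[0,1]$, continuous in $\zeta$ in the $C^1$ norm, such that*

$$\mathcal L\varphi=Q,\qquad(n+\theta)U=n\gamma\varphi,\qquad(\mathcal L+1)U=Q'+\eta(ib'\varphi-\varphi').\tag{3.3}$$

*They satisfy*

$$Q(1)=1=\max|Q|,\qquad|Q'|\le2\gamma,\qquad|Q^{(j)}|+\rho|\varphi^{(j)}|\le C_j\rho^j,\tag{3.4}$$

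$$|\rho\varphi(1)-I(\zeta)|+|U(1)/\epsilon-I(\zeta)|\le C(\epsilon+1/\rho).\tag{3.5}$$

*Proof.* (a) *Reduction to one equation.* Write $|h|_s=\max_{[0,s]}|h|$. For $a\ge0$, the operator $\mathcal L+a$ has the following inverse on bounded functions:

$$(\mathcal L+a)^{-1}h(s)=\int_0^\infty\exp\Big(-(\rho+a)t+i\int_0^tb(se^{-2t'})dt'\Big)h(se^{-2t})\,dt .\tag{3.6}$$

It preserves $C^m[0,1]$, and its value at $s$ is at most $|h|_s/\rho$ in modulus. Similarly, $A=n(n+\theta)^{-1}$ is the average

$$Ah(s)=n\int_0^\infty e^{-nt}h(se^{-2t})\,dt .$$

It does not increase the maximum of any derivative, and $|Ah-h|_s\le2|h'|_s/n$.

Given $Q\in C^1$, put $\varphi=\mathcal L^{-1}Q$ and $U=\gamma A\varphi$. Differentiation gives $(\mathcal L+2)\varphi'=Q'+ib'\varphi$. Therefore

$$|\varphi|_s\le|Q|_s/\rho,\qquad|\varphi'|_s\le|Q'|_s/\rho+C|Q|_s .$$

Since $(n+\theta)(\mathcal L+1)U=(\mathcal L+1)(n+\theta)U-i(\theta b)U$, we have

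$$S:=(\mathcal L+1)U=\gamma A\big[Q+\varphi-in^{-1}(\theta b)A\varphi\big].$$

The last equation of (3.3) thus reads $Q'=\gamma Q+\mathcal EQ$, where

$$\mathcal EQ=S-\gamma Q+\eta(\varphi'-ib'\varphi)$$

is linear in $Q$. For small $\epsilon$ and large $\rho_0$, the preceding bounds give

$$|\mathcal EQ|_s\le\Big(\frac{2\gamma}n+\frac\eta\rho\Big)|Q'|_s+C\Big(\frac\gamma\rho+\eta\rho\Big)|Q|_s\le\frac18|Q'|_s+\frac\gamma8|Q|_s .\tag{3.7}$$

(b) *Existence.* Impose $Q(0)=1$. By (3.7), the map $Q'\mapsto\gamma Q+\mathcal EQ$ contracts the norm $\sup_se^{-4\gamma s}|Q'|_s$ by the factor $9/32+1/8<1$. This gives a solution that is continuous in $\zeta$.

Inequality (3.7) also yields $|Q'|_s\le2\gamma|Q|_s$, and then $|Q'-\gamma Q|_s\le\frac38\gamma|Q|_s$. So $|Q|$ has positive derivative wherever $|Q(s)|=|Q|_s$. Its maximum is therefore at $s=1$. Divide $Q,\varphi,U$ by $Q(1)$. This proves the first two claims of (3.4), and the third for $j=0$.

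(c) *Higher derivatives.* The equations imply

$$(\mathcal L+2-\eta)\varphi'=S+(1-\eta)ib'\varphi,\qquad Q'=S+\eta(\varphi'-ib'\varphi).$$

Suppose that $Q,\varphi\in C^m$ and that (3.4) holds for $j\le m$. Then $S\in C^m$ with $|S^{(m)}|\le C_m\rho^{m+1}$. By (3.6), $\varphi'\in C^m$. Differentiating the first equation $m$ times gives

$$(\mathcal L+2-\eta+2m)\varphi^{(m+1)}=O(\rho^{m+1}).$$

Thus $\varphi^{(m+1)}=O(\rho^m)$, and the second equation gives $Q^{(m+1)}=O(\rho^{m+1})$.

(d) *Boundary values.* For all $t\ge0$,

$$b(e^{-2t})=\alpha\rho+2\beta\rho^2t+O(\rho t+\rho^2t^2).$$

With $\tau=\rho t$, it follows that

$$\int_0^tb(e^{-2t'})dt'=\alpha\tau+\beta\tau^2+O\big((\tau^2+\tau^3)/\rho\big),\qquad|Q(e^{-2t})-1|\le4\epsilon\tau .$$

Inserting these in (3.6) proves the estimate for $\rho\varphi(1)$. Finally $U(1)/\epsilon=\rho A\varphi(1)$, which differs from $\rho\varphi(1)$ by at most $C\rho/n$. ∎

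### 3.3. Stagnation and divergence

**Theorem 3.3.** *There are absolute constants $\epsilon,\rho_0,K_0,c>0$ and $\Lambda_0>1$ with the following property. Let $0\le\mu<1$ and let (3.1) hold. Then there are two problems satisfying Assumption 2.2, on a ball of radius $R\in[1,d]$, on which Algorithm 1 with sampling (U) and $\Phi^{(0)}=0$ behaves as follows.*

*(i) In the first, $B=\mathbf e_z$ and $\Phi^{(k)}=0$ for all $k$. The resulting policy is not optimal, and $\|J_k-\Phi\|_1\ge c\rho^{-3}$.*

*(ii) In the second, $B=0$, the value function $\Phi$ is not constant, and $\Phi^{(k)}=(1-\Lambda_0^k)\Phi$.*

*On both problems, exact PI-lambda started at $0$ satisfies $\|\lambda^{(k)}-\nabla\Phi\|_\infty\le2^{-k}$.*

**Remark.** By Lemmas 2.1 and 2.3, the zero policy has excess cost $O(\rho^{-3})$ on every problem satisfying Assumption 2.2. The loss in (i) is thus of the largest possible order. Also, zero is the global minimizer of the loss in (i), so the same stagnation occurs in every model class that contains the zero function.

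*Proof.* Take $\eta=0$ for (i) and $\eta=\epsilon^2$ for (ii). Put $\Lambda=1/(1-\eta)$ and $\Lambda_0=1/(1-\epsilon^2)$. By (3.5) and Lemma 3.1, we can choose $\zeta$ so that $U(1)=0$. On $\{|y|\le R\}\times\mathbb T$, define

$$V=\operatorname{Re}(e^{iz}Q),\qquad\psi=\operatorname{Re}(e^{iz}\varphi),\qquad w=\operatorname{Re}\Big[e^{iz}\Big(\frac{2y}{R^2}U,\ i\varphi\Big)\Big].\tag{3.8}$$

By (3.4) and $R\ge\rho^2$, Assumption 2.2 holds with an absolute $K_0$. Lemma 2.3 then gives the claim about the exact iteration.

A direct computation gives

$$Df^\top\nabla\psi=\operatorname{Re}\Big[e^{iz}\Big(\frac{2y}{R^2}(ib'\varphi-\varphi'),\ 0\Big)\Big].$$

Since $2n\gamma/R^2=1+\nu$, the three equations (3.3) yield

$$(\rho-f\cdot\nabla)\psi=V,\qquad\operatorname{div}w=\nu\psi,\qquad(\rho-f\cdot\nabla)w=\nabla V+\eta Df^\top\nabla\psi .$$

The gradient of the first is $(\rho-f\cdot\nabla)\nabla\psi=\nabla V+Df^\top\nabla\psi$. Subtracting the third, we obtain

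$$\mathcal R_f(Df^\top\nabla\psi)=\Lambda(\nabla\psi-w).\tag{3.9}$$

Because $U(1)=0$, the field $w$ is tangent to $\partial\Omega$. Hence, for the uniform measure $m$,

$$\int(\nu\psi h+w\cdot\nabla h)\,dm=0\qquad(h\in H^1).\tag{3.10}$$

We claim that $\Phi^{(k)}=(1-\Lambda^k)\psi$. Suppose this holds at step $k$. In both cases $a^{(k)}=0$, so the labels are

$$J_k=\psi,\qquad\tilde\lambda^{(k+1)}=\nabla\psi-\Lambda^k\mathcal R_f(Df^\top\nabla\psi)=(1-\Lambda^{k+1})\nabla\psi+\Lambda^{k+1}w .$$

The function $(1-\Lambda^{k+1})\psi$ has residuals $\Lambda^{k+1}\psi$ and $\Lambda^{k+1}w$. It satisfies (2.3) by (3.10), which proves the claim. In case (ii) we have $\Phi=\psi$, so (ii) follows.

It remains to estimate the excess cost in (i). The $z$-component of the first exact iterate is $\partial_z\psi$. Lemma 2.3 therefore gives $\partial_z\Phi=\partial_z\psi+O(\rho^{-2})$. Put $s_t=se^{-2t}$. By Lemma 2.1, the mean of $J_0-\Phi\geq0$ over $z$ is at least

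$$\frac18\int_0^\infty e^{-\rho t}|\varphi(s_t)|^2dt-C\rho^{-5}.$$

Let $s\ge1-1/\rho$ and $t\le1/\rho$. Then $|b(s_t)|\le C\rho$ and $|Q(s_t)-1|\le6\epsilon\le1/2$. Multiply the equation

$$\Big(\rho-ib(s_t)-\frac d{dt}\Big)\varphi(s_t)=Q(s_t)$$

by $\sin(\pi\rho t)$ and integrate by parts over $[0,1/\rho]$. This gives $\int_0^{1/\rho}|\varphi(s_t)|dt\ge c\rho^{-2}$. By Cauchy–Schwarz, $\int_0^{1/\rho}|\varphi(s_t)|^2dt\ge c\rho^{-3}$. The region $s\ge1-1/\rho$ has measure $1-(1-1/\rho)^{n/2}\ge1/2$, which proves (i). ∎

## 4. Lower Bound for Labels Sampled along Characteristics

Keep (3.1) and (3.2). Let $T\ge1/\rho$, and let $\mathcal D$ be the ball of radius $R_T=Re^T$. Write $r=|y|$.

The flow of $f$ multiplies volume by $e^{-nt}$. Its sampling measure (T) therefore has a density proportional to

$$\omega(r)=\min\{e^{nT},(R_T/r)^n\}-1 .$$

This is constant for $r\le R$. We can thus keep the solution of Section 3 there and continue it outward.

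**Lemma 4.1.** *For each $\Lambda\in\{1,\Lambda_0\}$ there are $\zeta\in\Gamma$, a nonzero function $\psi=\operatorname{Re}(e^{iz}\varphi(r))\in C^{1,1}(\Omega)$ and a Lipschitz field $w$ that satisfy (3.9) and (3.10) with $dm=\omega\,dx$.*

*Proof.* Put $\eta=1-1/\Lambda$. Write $w=\operatorname{Re}[e^{iz}(Wy/r,\ i\varphi)]$ and $Y=\varphi_r-W$. For $r\le R$, use $\psi$ and $w$ from (3.8), with $\zeta$ still free. By (3.4), the values $W_0,Y_0$ of $W,Y$ at $r=R$ are $O(1/R)$.

On $[R,R_T]$, the function $r^{n-1}\omega$ is proportional to

$$\varpi(r)=\frac Rr\Big(1-\big(r/R_T\big)^n\Big).$$

The equations to be solved there are

$$(\rho+r\partial_r-ib)Y=(1-\eta)(ib_r\varphi-\varphi_r),\qquad(\varpi W)_r=(1+\nu)\varpi\varphi,\tag{4.1}$$

with $Y(R)=Y_0$ and $W(R)=W_0$.

Let $\|\cdot\|$ be the norm of $L^2(\varpi\,dr)$, and let $\mathcal H$ be the Hilbert space with $\|h\|_{\mathcal H}^2=\|h_r\|^2+(1+\nu)\|h\|^2$. The bounds $T\ge1/\rho$, $R\ge\rho^2$ and $n\ge\rho^3$ give $\varpi\ge1/4$ on $[R,R+1]$. Hence $|h(R)|\le C\|h\|_{\mathcal H}$.

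Given $\varphi\in\mathcal H$, solve the first equation of (4.1) for $Y$. Multiply it by $\varpi\bar Y$, take real parts, integrate over $[R,r_1]$, and let $r_1\uparrow R_T$. Since $r\varpi$ decreases and $|b_r|\le C$, this gives

$$\|Y\|\le\sqrt{R/\rho}\,|Y_0|+C\|\varphi\|_{\mathcal H}/\rho .$$

Given $Y$, define a new $\varphi\in\mathcal H$ by the weak form of the second equation,

$$\int\big(\varphi_r\bar h_r+(1+\nu)\varphi\bar h\big)\varpi\,dr=\int Y\bar h_r\,\varpi\,dr-\varpi(R)W_0\bar h(R)\qquad(h\in\mathcal H).$$

It satisfies $\|\varphi\|_{\mathcal H}\le\|Y\|+C|W_0|$.

For large $\rho_0$, the composition of these two affine maps is a contraction. Its fixed point $\varphi^+$ is continuous in $\zeta$, and

$$|\varphi^+(R)|\le C\big(\sqrt{R/\rho}\,|Y_0|+|W_0|\big)\le C\rho^{-3/2}.$$

Let $\varphi^-$ be the inner solution. By (3.5), the function $\rho(\varphi^-(R)-\varphi^+(R))$ is within $\iota$ of $I(\zeta)$ on $\Gamma$. By Lemma 3.1 it vanishes for some $\zeta$. For that $\zeta$, the functions $\varphi,W,Y$ are continuous at $R$, and so is $\varphi_r=W+Y$.

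At the outer endpoint $\varpi$ has a simple zero, and the weak form gives

$$\varpi(r)W(r)=-(1+\nu)\int_r^{R_T}\varpi\varphi .$$

By Cauchy–Schwarz, $W$ is bounded. The equation $\varphi_r=W+Y$ and the first equation of (4.1) then show that $\varphi$ and $Y$ are Lipschitz. Consequently $W=O(R_T-r)$, and $W_r$ is bounded by (4.1).

Thus $\psi\in C^{1,1}$ and $w$ is Lipschitz. Integration along characteristics gives (3.9). Finally, $\operatorname{div}(\omega w)=\nu\omega\psi$ and $\omega w=0$ on $\partial\Omega$, which gives (3.10). ∎

**Theorem 4.2.** *Let $0\le\mu<1$, let (3.1) hold, and let $1/\rho\le T<\infty$. For Algorithm 1 with sampling (T), there are problems on $\{|y|\le R_T\}\times\mathbb T$ with the following behavior.*

*(i) In the first, $B=\mathbf e_z$ and there is a fixed point whose policy is not optimal. The drift and the cost are $C^{1,1}$, with first and second derivatives bounded by an absolute constant.*

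*(ii) The second satisfies Assumption 2.2 with $B=0$ and $V=0$. It has runs that start arbitrarily close to $\Phi=0$ in $C^{1,1}$ and grow like $\Lambda_0^k$.*

*Proof.* For (ii), apply Lemma 4.1 with $\Lambda=\Lambda_0$. The labels of $\delta\psi$ are $0$ and $\delta\Lambda(\nabla\psi-w)$. By (2.3) and (3.10), their fit is $\delta\Lambda\psi$.

For (i), take $\Lambda=1$ and a small $\delta>0$. Use the drift $f+\delta\,\partial_z\psi\,\mathbf e_z$ and the cost $V=-\frac12\delta^2(\partial_z\psi)^2$. These have the required bounds, since $\partial_z\psi=\operatorname{Re}(ie^{iz}\varphi)\in C^{1,1}$.

At $\Phi^{(k)}=\delta\psi$, the closed loop is $f$ and the running cost vanishes. The terms of order $\delta^2$ in the gradient label cancel. The labels are therefore $0$ and $\delta(\nabla\psi-w)$, and their fit is $\delta\psi$.

This policy has cost zero. The zero control has strictly negative cost from every point where $\partial_z\psi\ne0$. ∎

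**Remark.** Some restriction on the sampling is necessary, by the on-policy argument of [14]. Let $\mu=0$, let $\Phi\in C^2$, and consider a fixed point with flow $X_t$ and error $e$. Suppose that its closed loop and $G$ are $K$-Lipschitz, and that its sampling measure $m$ is finite with $(X_t)_\#m\le e^{Kt}m$. Lemma 2.1 gives

$$\|e\|_{L^2(m)}\le\frac{K}{\rho-K/2}\,\|e\|_{L^2(m)} .$$

So $e=0$ holds $m$-almost everywhere when $\rho>3K/2$. Arc-length sampling along complete characteristics has this property whenever it is a finite measure, because speed decays at rate at most $K$. The experiments in [3] use arc length, and our examples make no claim about them.

## 5. Convergence Analysis for the Fitted Iteration

In this section the sampling is (U), and $C$ depends only on $\mu$.

**Assumption 5.1.** There are $K,H\ge1$ such that the following hold.

- **A1.** The convex body $\mathcal D$ has a smooth boundary with principal curvatures at most $1$, and $\{|y|\le1\}\subset\mathcal D\subset\{|y|\le H\}$.
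- **A2.** We have $\|B\|\le1$, and $\Phi\in C^2(\Omega)$ solves (2.1) with $|\hat a|\le K$, $\|DG\|\le K$ and $\operatorname{Lip}(DG)\le H$.
- **A3.** The run satisfies $|a^{(k)}|\le K$ and $\operatorname{Lip}(G_k)\le K$ for all $k$.

The Helmholtz projection of a convex domain is bounded on $L^p$ [8], but we need control of the constants as $d$ grows. Fix $2\le p\le d$ and put

$$\|F\|_{1,p}=\|F\|_p+H^{-1}\|DF\|_p .$$

We write $a\lesssim a'$ for $a\le(dH)^Ca'$. Such polynomial losses will cost only a logarithm.

### 5.1. Heat semigroup and elliptic estimates

Let $P_t$ be the Neumann heat semigroup of $\Omega$. We use four known facts.

- Since $\Omega$ is flat with convex boundary, $|\nabla P_th|\le P_t|\nabla h|$ [12].
- The first nonzero Neumann eigenvalue of a convex body is at least $\pi^2/\operatorname{diam}^2$ [11]. For $\Omega$ it is therefore at least $H^{-2}$.
- Each Riesz transform $\mathsf R_i$ on $L^p(\mathbb R^d)$, $p\ge2$, has norm $\cot(\pi/2p)\le p$ [10].
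- On a smooth domain, the Neumann problem with right side in $L^p$ and boundary datum the trace of a $W^{1,p}$ function has its solutions in $W^{2,p}$ [9].

Define $P_t\nabla^*F$ by $\int h\,P_t\nabla^*F=\int F\cdot\nabla P_th$. The next lemma uses the standard semigroup interpolation argument [2].

**Lemma 5.2.** *Under A1, for $t>0$,*

$$\|\nabla P_th\|_p\le\frac2{\sqrt t}\|h\|_p,\qquad\|P_t\nabla^*F\|_p\le2\sqrt{\frac pt}\,\|F\|_p,\qquad\|\nabla P_t\nabla^*F\|_p\le\frac{8\sqrt p}t\|F\|_p .$$

*Moreover, $\|P_t\nabla^*F\|_p\le6\sqrt{p/t}\,e^{-t/(pH^2)}\|F\|_p$.*

*Proof.* Let $1<q\le2$, let $h>0$ be smooth, and put $g=P_{t-t'}h$. Then

$$P_th^q-(P_th)^q=q(q-1)\int_0^tP_{t'}\big(g^{q-2}|\nabla g|^2\big)dt'.$$

The gradient bound, Cauchy–Schwarz and Jensen's inequality give

$$|\nabla P_th|^2\le(P_{t'}|\nabla g|)^2\le P_{t'}\big(g^{q-2}|\nabla g|^2\big)\,(P_th)^{2-q}.$$

Hence $q(q-1)t\,|\nabla P_th|^2\le(P_th^q)^{2/q}$. Passing to signed $h$ costs a factor $2$.

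The choice $q=2$ gives the first bound. The choice $q=p/(p-1)$ gives the second, by duality. Composing the two at time $t/2$ gives the third.

By the spectral gap and the Riesz–Thorin theorem, $P_{t/2}$ has norm at most $2e^{-t/(pH^2)}$ on functions of mean zero in $L^p$. This gives the last bound. ∎

**Lemma 5.3.** *Assume A1. Let $u\in W^{2,p}$ and $F\in W^{1,p}$, and suppose that $\nabla u-F$ is tangent to $\partial\Omega$. Then*

$$\|\nabla^2u\|_p\lesssim\|\Delta u\|_p+\|F\|_{1,p}+\|u\|_p+\|\nabla u\|_p .$$

*Proof.* We follow the classical proof and track the constants.

(a) *Half-space.* Let $u$ and $h$ have bounded support in $\{x_1\ge0\}$, with $\partial_1u=h$ on $\{x_1=0\}$. Reflection gives

$$\Delta u^{\rm even}=(\Delta u-\partial_1h)^{\rm even}+\partial_1(h^{\rm odd}).$$

For $i\ne1$ it follows that

$$\partial_j\partial_iu^{\rm even}=-\mathsf R_j\mathsf R_i(\Delta u-\partial_1h)^{\rm even}-\mathsf R_j\mathsf R_1(\partial_ih)^{\rm odd}.$$

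The derivative $\partial_1^2u$ is recovered from $\Delta u$. Thus $\|\nabla^2u\|_p\le d^C(\|\Delta u\|_p+\|\nabla h\|_p)$. In the whole space the same bound holds without $h$.

(b) *Small support.* Let $u$ and $F$ be supported in a set of diameter $\delta$ that meets $\partial\Omega$. After a rotation, $\Omega$ is locally $\{x_1\ge g(x')\}$, with $|\nabla g|\le C\delta$ and $\|\nabla^2g\|\le C$. The boundary condition becomes

$$\partial_1u=F_1+\nabla g\cdot(\nabla'u-F').$$

Apply (a) after the volume-preserving shear $x_1\mapsto x_1-g(x')$. The additional terms are at most

$$d^C\big(\delta\|\nabla^2u\|_p+\|\nabla u\|_p+\|F\|_p+\|DF\|_p\big).$$

The first is absorbed by taking $\delta$ to be a fixed negative power of $d$.

(c) *General case.* Let $\chi_1$ be a product of $d$ equal one-dimensional bumps, with support of diameter $\delta$. The product structure gives $\|\nabla\chi_1\|_p+\|\nabla^2\chi_1\|_p\le d^C\|\chi_1\|_p$.

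For each translate $\chi_a=\chi_1(\cdot-a)$, apply (a) or (b) to the pair $\chi_au$ and $\chi_aF+u\nabla\chi_a$. Raise the estimate to the power $p$ and integrate over $a\in\mathbb R^n\times\mathbb T$. By Fubini's theorem, division by $\|\chi_1\|_p^p$ leaves the stated estimate. ∎

### 5.2. The norm of the fit

For a vector field $F$ and $\tau\ge0$, put

$$u_\tau=\int_\tau^\infty e^{-\nu t}P_t\nabla^*F\,dt,\qquad\Pi F=\nabla u_0 .$$

By (2.3), $u_0$ is the fit of the labels $(0,F)$. In particular, $\Pi$ is a contraction of $L^2$.

**Lemma 5.4.** *Under A1 there is $N=(dH)^C\ge4$ such that, for all $\sigma,\tau>0$ and $h\in W^{2,p}$,*

$$\|\nabla h\|_p\le4\|\nabla P_\sigma h\|_p+N\sqrt\sigma\,\|\nabla h\|_{1,p},\tag{5.1}$$

$$\|\Pi F\|_{1,p}\le N\|F\|_{1,p},\qquad\|\nabla u_\tau\|_{1,p}\le N\tau^{-1/2}\|F\|_p.\tag{5.2}$$

*If $\nu>0$, the fit $v^\sharp$ of the labels $(v,0)$ satisfies*

$$\|\nabla v^\sharp\|_p\le C\|v\|_p,\qquad\|\nabla v^\sharp\|_{1,p}\le N\|v\|_p.\tag{5.3}$$

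*Proof.* Let $\chi_2$ be a smooth product probability density supported in the unit ball of $\mathbb R^d$, with $\int|\nabla\chi_2|\le Cd^{3/2}$. For $0<\kappa\le1/(2d)$, define

$$\mathcal Sh(y,z)=\int h\big((1-\kappa)y+\kappa\xi',\,z+\kappa\xi_d\big)\chi_2(\xi)\,d\xi .$$

The argument stays in $\Omega$ by convexity. The operator $\mathcal S$ has norm at most $(1-\kappa)^{-d}\le2$ on $L^p$, and $|\nabla\mathcal Sh|\le\mathcal S|\nabla h|$. Integration by parts in $\xi$, and the fundamental theorem of calculus, give respectively

$$\|\nabla\mathcal Sh\|_p\lesssim\kappa^{-1}\|h\|_p,\qquad\|\nabla h-\nabla\mathcal Sh\|_p\lesssim\kappa\|\nabla h\|_{1,p}.$$

Also $h-P_\sigma h=\int_0^\sigma P_t\nabla^*\nabla h\,dt$, so $\|h-P_\sigma h\|_p\le4\sqrt{p\sigma}\,\|\nabla h\|_p$.

Now decompose $h=(h-\mathcal Sh)+\mathcal SP_\sigma h+\mathcal S(h-P_\sigma h)$. For some $N_1\lesssim1$ we get

$$\|\nabla h\|_p\le N_1\kappa\|\nabla h\|_{1,p}+2\|\nabla P_\sigma h\|_p+N_1\kappa^{-1}\sqrt\sigma\,\|\nabla h\|_p .$$

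If $2N_1\sqrt\sigma\le1/(2d)$, the choice $\kappa=2N_1\sqrt\sigma$ proves (5.1). Otherwise (5.1) is trivial for $N\ge4dN_1$.

Next, $u_\tau=e^{-\nu\tau}P_\tau u_0$ and $(\nu-\Delta)u_\tau=e^{-\nu\tau}P_\tau\nabla^*F$. Lemma 5.2 therefore gives

$$\|u_0\|_p\lesssim\|F\|_p,\qquad\|u_\tau\|_p+\|\nabla u_\tau\|_p+\|\Delta u_\tau\|_p\lesssim\tau^{-1/2}\|F\|_p .$$

Since $u_\tau$ has zero normal derivative, Lemma 5.3 proves the second bound in (5.2).

For $F\in W^{1,p}$ we have $\Delta u_0=\nu u_0+\operatorname{div}F$, and $\nabla u_0-F$ is tangent to $\partial\Omega$. Lemma 5.3 gives

$$\|\nabla u_0\|_{1,p}\lesssim\|F\|_{1,p}+\|\nabla u_0\|_p .$$

Apply (5.1) to $u_0$, using $\|\nabla P_\sigma u_0\|_p\le2\sigma^{-1/2}\|u_0\|_p$. Taking $\sigma$ to be a fixed negative power of $dH$ absorbs the last term. This proves the first bound in (5.2).

Finally, $v^\sharp=\nu\int_0^\infty e^{-\nu t}P_tv\,dt$. Hence

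$$\|v^\sharp\|_p\le\|v\|_p,\qquad\|\nabla v^\sharp\|_p\le2\sqrt{\pi\nu}\,\|v\|_p,\qquad\|\Delta v^\sharp\|_p\le2\nu\|v\|_p .$$

Lemma 5.3 gives (5.3). ∎

We use a real interpolation norm [5] whose smoothness index is of order $1/\log N$:

$$\mathsf k_i(F)=\inf_Z\big(\|F-Z\|_p+N^{-i}\|Z\|_{1,p}\big),\qquad\|F\|_*=\sup_{i=0,1,2,\dots}2^i\,\mathsf k_i(F).$$

It satisfies $\|F\|_p\le\|F\|_*\le\|F\|_{1,p}$. A linear operator bounded by $M$ in both $\|\cdot\|_p$ and $\|\cdot\|_{1,p}$ is bounded by $M$ in $\|\cdot\|_*$.

**Lemma 5.5.** *Under A1, $\|\Pi F\|_*\le C\sqrt p\,\log(dH)\,\|F\|_*$.*

*Proof.* First suppose that $\|F\|_p\le1$ and $\|F\|_{1,p}\le N^j$. By (5.2),

$$\mathsf k_i(\Pi F)\le N^{j+1-i}.\tag{5.4}$$

For $j\ge i$ we need a better bound. Take $\sqrt\tau=N^{1-i}$ and $\sqrt\sigma=N^{-j-2}$, and put $h=u_0-u_\tau$. By (5.2),

$$\|\nabla u_\tau\|_{1,p}\le N^i,\qquad\|\nabla h\|_{1,p}\le2N^{j+1}.$$

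Lemma 5.2 gives

$$\|\nabla P_\sigma h\|_p\le\int_0^\tau\frac{8\sqrt p}{t+\sigma}\,dt=8\sqrt p\,\log\big(1+N^{2(j-i+3)}\big).$$

Taking $Z=\nabla u_\tau$ and using (5.1), we obtain

$$\mathsf k_i(\Pi F)\le C\sqrt p\,(j-i+3)\log N\qquad(j\ge i).\tag{5.5}$$

Now let $\|F\|_*=1$. Choose $Z_0=0$, and for $j\ge1$ choose $Z_j$ with

$$\|F-Z_j\|_p+N^{-j}\|Z_j\|_{1,p}\le2^{1-j}.$$

The differences $F_j=Z_j-Z_{j-1}$ sum to $F$ in $L^p$. They satisfy $\|F_j\|_p\le6\cdot2^{-j}$ and $\|F_j\|_{1,p}\le6\cdot2^{-j}N^j$. Since $\Pi$ is bounded on $L^2$, we have $\Pi F=\sum_j\Pi F_j$. By (5.4) and (5.5),

$$\mathsf k_i(\Pi F)\le6\sum_{j<i}2^{-j}N^{j+1-i}+C\sqrt p\,\log N\sum_{j\ge i}(j-i+3)2^{-j}\le C\,2^{-i}\sqrt p\,\log N .\qquad∎$$

### 5.3. The convergence theorem

**Theorem 5.6.** *Let a run of Algorithm 1 with sampling (U) and $0\le\mu<1$ satisfy Assumption 5.1. Let $\rho\ge4K$ and $p=\max\{2,4Kd/\rho\}$. Then*

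$$\|\nabla\Phi^{(k)}-\nabla\Phi\|_p\le\vartheta^k\,\|\nabla\Phi^{(0)}-\nabla\Phi\|_{1,p},\qquad\vartheta=C\,\frac K\rho\,\sqrt p\,\log(dH).$$

*In particular, if $H\le d^{\,a}$, then $\vartheta\le1/2$ whenever $\rho\ge C(\mu,a)\,K\,d^{1/3}(\log d)^{2/3}$.*

*Proof.* Note that $p\le d$. By A3, the flow $X_t$ of $G_k$ is injective and $e^{Kt}$-Lipschitz, and its Jacobian is at least $e^{-Kdt}$. Composition with $X_t$ therefore has norm at most

$$e^{(K+Kd/p)t}\le e^{\rho t/2}$$

in both $\|\cdot\|_p$ and $\|\cdot\|_{1,p}$. So $\mathcal R_{G_k}$ has norm at most $2/\rho$ in both. By A2, multiplication by $DG^\top$ has norm at most $2K$ in both.

By Lemma 2.1, the label errors $F=\tilde\lambda^{(k+1)}-\nabla\Phi$ and $v=J_k-\Phi$ satisfy

$$\|F\|_*\le\frac{4K}\rho\|e^{(k)}\|_*,\qquad\|v\|_p\le\frac{2K}\rho\|e^{(k)}\|_p .$$

The second bound uses $|B^\top e^{(k)}|\le2K$.

The fit is linear in the labels, and it maps $(\Phi,\nabla\Phi)$ to $\Phi$. Hence $e^{(k+1)}=\Pi F+\nabla v^\sharp$, where the last term is absent if $\mu=0$.

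From (5.3), $\mathsf k_0(\nabla v^\sharp)\le C\|v\|_p$ and $\mathsf k_i(\nabla v^\sharp)\le N^{1-i}\|v\|_p$ for $i\ge1$. So $\|\nabla v^\sharp\|_*\le C\|v\|_p$. Together with Lemma 5.5, this gives $\|e^{(k+1)}\|_*\le\vartheta\|e^{(k)}\|_*$.

The last assertion follows from

$$\vartheta\le C\Big(K/\rho+(K/\rho)^{3/2}\sqrt d\Big)\log(dH).\qquad∎$$

**Corollary 5.7.** *Fix $0\le\mu<1$ and $K\ge K_0+1$. Let $\rho_*(d)$ be the supremum of the discounts for which some run with sampling (U), satisfying Assumption 5.1 with $H=d$, has $\nabla\Phi^{(k)}\not\to\nabla\Phi$ in $L^2$. Then for all large $d$,*

$$c\,d^{1/3}\le\rho_*(d)\le C\,d^{1/3}(\log d)^{2/3},$$

*where $c,C>0$ depend only on $\mu$ and $K$.*

*Proof.* The upper bound is Theorem 5.6. For large $d$, the run in Theorem 3.3(i) satisfies Assumption 5.1 with $H=d$, by Lemma 2.3. This gives the lower bound. ∎

## 6. Conclusion

Under Assumption 2.2, exact PI-lambda converges above a discount that does not depend on the dimension. This guarantee does not extend to the fitted algorithm under either sampling rule studied here, even with infinite data and an unrestricted approximator. For uniform labels and runs satisfying Assumption 5.1 with polynomial bounds, the required discount is $d^{1/3}$ up to a factor $(\log d)^{2/3}$.

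Several questions remain open. We do not know whether the logarithm is needed, or under what conditions the fitted iteration preserves the bound A3. Our examples rely on radial symmetry and on an angular variable, and it would be useful to have examples on a cube with a convex cost.

## References

[1] L. Baird, *Residual algorithms: Reinforcement learning with function approximation*, Proc. ICML, 1995, 30–37.

[2] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] A. Bensoussan, J. Han, S. C. P. Yam and X. Zhou, *Value-gradient based formulation of optimal control problem and machine learning algorithm*, arXiv:2103.09280.

[4] A. Bensoussan, T. P. B. Nguyen, M.-B. Tran and S. N. T. Tu, *Operator splitting, policy iteration, and machine learning for stochastic optimal control*, arXiv:2603.12167.

[5] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

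[6] M. Fairbank and E. Alonso, *The divergence of reinforcement learning algorithms with value-iteration and function approximation*, Proc. IJCNN, 2012, 3070–3077; arXiv:1107.4606.

[7] H. E. Fettis, J. C. Caslin and K. R. Cramer, *Complex zeros of the error function and of the complementary error function*, Math. Comp. 27 (1973), 401–407. See also NIST DLMF, §7.13(ii).

[8] J. Geng and Z. Shen, *The Neumann problem and Helmholtz decomposition in convex domains*, arXiv:1001.0778.

[9] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985, Chapter 2.

[10] T. Iwaniec and G. Martin, *Riesz transforms and related singular integrals*, J. Reine Angew. Math. 473 (1996), 25–57.

[11] L. E. Payne and H. F. Weinberger, *An optimal Poincaré inequality for convex domains*, Arch. Rational Mech. Anal. 5 (1960), 286–292. See also M. Bebendorf, Z. Anal. Anwendungen 22 (2003), 751–756.

[12] Z. Qian, *A gradient estimate on a manifold with convex boundary*, Proc. Roy. Soc. Edinburgh Sect. A 127 (1997), 171–179. See also F.-Y. Wang, *Analysis for Diffusion Processes on Riemannian Manifolds*, World Scientific, 2014, Chapter 3.

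[13] W. Tang, H. V. Tran and Y. P. Zhang, *Policy iteration for the deterministic control problems – a viscosity approach*, arXiv:2301.00419.

[14] J. N. Tsitsiklis and B. Van Roy, *An analysis of temporal-difference learning with function approximation*, IEEE Trans. Automat. Control 42 (1997), 674–690.

[15] P. J. Werbos, *Stable adaptive control using new critic designs*, arXiv:adap-org/9810001.
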